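\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Distributed Coverage Without Loss Using Lazy Agents:\\ The Trade-off Between Altruism and Fragmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Consider robots that enter a circular domain one at a time and learn about each other only through pairwise encounters. A robot is lazy if, knowing of $k$ robots, it covers exactly $1/k$ of the domain. Vickery and Paranjape showed that a particular lazy algorithm loses coverage, and asked whether altruism, that is, extra area, can guarantee an equipartition. This paper studies all deterministic algorithms in a model where any two robots may meet and a region may consist of several arcs. No altruism is needed: there is a lazy algorithm that never loses coverage and reaches an equipartition once all robots know of each other. Its regions have up to $2^{2^{\Theta(k)}}$ arcs, and our main theorem shows that every lazy algorithm that never loses coverage needs doubly exponentially many arcs in the worst case. With at most $B$ arcs per robot, the largest lazy team for which coverage can be guaranteed has size $\Theta(\log B)$. Vanishing altruism removes most of this cost. If a robot that knows $n$ robots may exceed its lazy share by a fraction $O(n^{-a})$ with $a>0$, the optimal number of arcs is $2^{\Theta(k)}$. For a fraction $O((\log n)^{-a})$ with $a\ge2$, it is $k^{\Theta(a)}$.

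\section{Introduction}
Robots that keep an environment under continuous surveillance have to divide it among themselves. When robots join asynchronously and communicate through chance encounters, none of them knows the size of the team. A natural policy is for each robot to take an equal share based on the robots that it has heard of. A robot following this policy gives up territory whenever it learns of a new colleague, although the robots it relies on may be giving up the same territory.

Vickery and Paranjape \cite{VP} call such robots lazy. They analyzed a lazy algorithm on the circle and found sequences of events that lose coverage with five and with seven robots. They suggested that some altruism might be necessary for an algorithm to work with arbitrarily many robots. They also left open whether some choice of altruism guarantees an equipartition under every sufficiently rich sequence of events. Behind both points lies a question about all algorithms: {\it can lazy robots maintain coverage for every team size, and if so, at what cost?} We show that they can when disconnected regions are allowed, and we determine how fragmented those regions have to be.

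\subsection{Overview of the literature}
Distributed coverage control based on Voronoi partitions was developed in \cite{Cortes}. Algorithms that need only pairwise gossip are known for convex domains \cite{BCF}, graphs \cite{Durham} and perimeters \cite{Carli}. They improve a partition among a fixed team and do not tie the size of a region to what its owner knows. That requirement comes from \cite{VP}, which is the closest work to ours. The number of pieces in an allocation is a standard cost in fair division; see \cite{Kawase} for a centralized problem with equal lengths.

Assignment under inconsistent views of a team has been studied in distributed caching \cite{Karger,TR}. There, each item ranks the servers and goes to the first server in the current view. The shares are equal in every view exactly when the rankings are min-wise independent. Broder, Charikar, Frieze and Mitzenmacher \cite{BCFM} showed that this needs exponentially many rankings, even if they are weighted, while polynomially many suffice for approximate equality. Our lazy algorithms (Theorems~\ref{thm:lazy} and \ref{thm:threshold}(i)) are direct adaptations of these ideas. We also borrow inclusion--exclusion and random sampling from \cite{BCFM}, and the use of limited independence from \cite{Indyk}.

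The lower bounds in \cite{BCFM} concern fixed rankings. They extend to certain sampling schemes, which can be converted into rankings \cite{BM}. They do not apply directly to robots, which can remember their histories and trade territory at every meeting. To handle such algorithms we use the commutation of independent events, a technique familiar from distributed computing \cite{FLP}.

\subsection{Contribution}
We consider deterministic algorithms with unrestricted memory. Any two agents may meet, no agent leaves, and an algorithm is called safe if no sequence of events makes it lose coverage. Let $b(k)$ be the largest number of arcs held by an agent that knows at most $k$ agents. Suppose that an agent that knows $n$ agents may hold a share of at most $(1+\alpha(n))/n$. We determine the best possible growth of $b$ for safe algorithms on the circle in three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.35}
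\begin{tabular}{l|l}
Permitted relative altruism $\alpha(n)$ & Optimal $b(k)$\\ \hline
$0$, or $O(2^{-n^a})$ with fixed $a>0$ & $2^{2^{\Theta(k)}}$\\
$O(n^{-a})$ with fixed $a>0$ & $2^{\Theta(k)}$\\
$O((\log n)^{-a})$ with fixed $a\ge 2$ & $k^{\Theta(a)}$
\end{tabular}
\end{center}
All three lower bounds follow from one inequality, Theorem~\ref{thm:main}, which is our main result. Its proof rests on a rigidity property (Lemma~\ref{lem:law}): safety and laziness determine exactly how much area certain groups of agents leave uncovered in common, even though the groups have evolved independently. In the plane, the same property forces safe lazy agents to use regions of doubly exponential perimeter.

The algorithm for the first row answers the open problem of \cite{VP} with zero altruism, provided that regions may be disconnected, as the general formulation in \cite{VP} permits. We also show that the dependence on team size observed in \cite{VP} affects every lazy algorithm with a bounded number $B$ of arcs. Such an algorithm can be safe for up to about $\frac12\log B$ agents, but it always fails with about $4\log B$ agents.

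Sec.~\ref{sec:prelim} sets out the model. Sec.~\ref{sec:main} contains the lazy algorithms and all the lower bounds. Sec.~\ref{sec:alt} constructs the altruistic algorithms.

\section{Preliminaries}\label{sec:prelim}
\subsection{Unit circle and partitions}
The domain $Q$ is a circle, scaled to have length $1$. We write $|A|$ for the length of $A\subseteq Q$, and also for the size of a finite set. A \emph{region} is a finite union of disjoint closed arcs. Regions $A_1,\dots,A_N$ form an \emph{equipartition} if they cover $Q$ and each has length $1/N$. Logarithms are to base $2$.

\subsection{Gossip-based coverage algorithms}
We formalize the general scheme of \cite[Sec.~2.3]{VP}. Initially there is one agent, whose region is $Q$. Every agent has a \emph{knowledge set}, consisting of the agents it has heard of, including itself.

\begin{defn}
An \emph{event} is either a meeting of two agents that are already present, or an arrival, in which a newcomer interacts with a present agent called its host. In both cases, the two participants replace their knowledge sets by the union of the two. A \emph{run} is a finite sequence of events, and a \emph{configuration} is the outcome of a run. A configuration is \emph{complete} if every agent knows all the agents present.
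\end{defn}

An \emph{algorithm} is a deterministic rule that computes the new states of the two participants from their old states. The state of an agent determines its region and its knowledge set, and may contain any other information. We make four assumptions: (1) any agent may host an arrival and any two agents may meet; (2) an event takes effect instantly and changes only the states of its participants; (3) newcomers start in a common blank state; and (4) agents do not leave.

\begin{defn}
An algorithm is \emph{safe up to $N$} if the regions cover $Q$ in every configuration with at most $N$ agents. It is \emph{safe} if this holds for all $N$. It is \emph{lazy} if every agent that knows $n$ agents has a region of length exactly $1/n$.
\end{defn}

\begin{defn}
The \emph{relative altruism} $\alpha(k)\in[0,\infty]$ of an algorithm is the least number such that every agent that knows $n\ge k$ agents has a region of length at most $(1+\alpha(k))/n$. The \emph{fragmentation} $b(k)$ is the supremum of the number of arcs held by an agent that knows at most $k$ agents. Both are taken over all runs.
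\end{defn}

Thus $\alpha$ is non-increasing and $b$ is non-decreasing. The additive altruism $\epsilon$ of \cite{VP} is at most $\alpha(n)/n$. A region shorter than $1/n$ can be padded to that length with one more arc, if desired.

\begin{remark}\label{rem:ind}
Suppose that two sequences of events start from the same configuration and involve disjoint sets of agents, newcomers included. They can then be run one after the other, and each agent ends in the state that it would have reached under its own sequence alone. We use this fact throughout Sec.~\ref{sec:main}.
\end{remark}

For each set $P$ of agents, fix a sequence of meetings within $P$ after which every member knows the union of their knowledge sets. We say that $P$ \emph{pools} when this sequence is run. An agent \emph{visits} a set $J$ by meeting its members in a fixed order.

\begin{lemma}\label{lem:complete}
Suppose that $n$ regions, each of length at most $(1+\eta)/n$, cover $Q$. Then the set of points covered more than once has length at most $\eta$. The union of any $p$ of the regions has length within $\eta$ of $p/n$.
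\end{lemma}
\begin{proof}
The lengths sum to at most $1+\eta$, which gives the first claim. The length of the union lies between $1-(n-p)(1+\eta)/n$ and $p(1+\eta)/n$.
\end{proof}

\subsection{Names of agents}
Each agent can maintain a binary string, its \emph{address}. The first agent starts with the empty address and has the empty string as its \emph{name}. When a host has address $y$, its address becomes $y0$, and the newcomer receives $y1$ as its address and its permanent name. The current addresses are the leaves of a binary tree, so names are distinct. We identify agents with their names.

\begin{lemma}\label{lem:names}
Every name in a knowledge set of size $k$ has length less than $k$. There are at most $4^{k-1}$ possible knowledge sets of size $k$.
\end{lemma}
\begin{proof}
For an agent with knowledge set $K$, put $Y=\{y: y1\in K\}$. By induction over events, $K$ contains the empty name, and $Y$ is closed under taking prefixes and contains all proper prefixes of the agent's address. Hence $Y$ is a rooted binary tree with $k-1$ nodes. Its strings have length at most $k-2$, and the number of such trees is a Catalan number bounded by $4^{k-1}$.
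\end{proof}

\section{Main Results}\label{sec:main}
We first show that safe lazy algorithms exist. We then prove the rigidity property and apply it to two families of runs.

\subsection{A lazy algorithm that never loses coverage}
Let $V_k$ be the set of the $2^k-1$ binary strings of length less than $k$. We define partitions $\mathcal P_k$ of $Q$ into equal half-open cells, one for each linear order of $V_k$. Put $\mathcal P_1=\{Q\}$. To obtain $\mathcal P_{k+1}$, divide each cell of $\mathcal P_k$ equally among the extensions of its order to $V_{k+1}$. Every order has the same number of extensions, so the new cells are equal.

\begin{algorithm}[htb]
\caption{Lazy repartitioning, executed by each participant $v$ of an event}
\label{alg:lazy}
\begin{algorithmic}
\STATE Update the address and the knowledge set $K$
\STATE Select the cells of $\mathcal P_{|K|}$ whose order puts $v$ first among the members of $K$
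\STATE Take the closure of the union of these cells as the new region
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lazy}
Algorithm~\ref{alg:lazy} is lazy and safe, and has $b(k)\le(2^k)!$. Consider an infinite sequence of events with finitely many arrivals, in which the pairs that meet infinitely often form a connected graph on the agents. Then the regions form a fixed equipartition after finitely many events.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:names} gives $K\subseteq V_{|K|}$. By symmetry, $v$ comes first in $K$ in a fraction $1/|K|$ of the orders, so the algorithm is lazy. The number of cells bounds $b(k)$.

The cells containing a point $x$ carry compatible orders, which together order all names. The first of the agents present in this order is also first in its own knowledge set, so it covers $x$. This proves safety.

After the last arrival, knowledge spreads along the connected graph until the configuration is complete. The $N$ regions then cover $Q$, have length $1/N$ each, and no longer change.
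\end{proof}

\subsection{Interaction of isolated groups}
Fix an arbitrary algorithm and a configuration whose set of agents is $H$.

\begin{defn}
Let $L\subseteq H$ be non-empty. Let $\sigma$ be a sequence of events involving only $L$ and the agents that arrive during $\sigma$, and let $R$ consist of $L$ and these newcomers. We call $R$ a \emph{group with seed $L$} if $|R|\ge4$ and, after $\sigma$, every member of $R$ has knowledge set $H\cup R$. The \emph{gap} of the group is the set of points that no member of $R$ covers after $\sigma$.
\end{defn}

\begin{lemma}\label{lem:law}
Let $R_1,\dots,R_m$, $m\ge1$, be groups with disjoint seeds $L_u$, sequences $\sigma_u$ and gaps $O_u$. Put
$$
J=H\setminus\bigcup_u L_u,\qquad R=\bigcup_u R_u,\qquad n=|J|+|R|.
$$
Suppose that the algorithm is safe up to $n$ and that $\alpha(|H\cup R_u|)\le\eta$ for every $u$. Then
$$
\left|\,|O_1\cap\dots\cap O_m|-\frac{|J|}{n}\,\right|\le 7\cdot12^m\,\eta .
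$$
\end{lemma}
\begin{proof}
Write $E=\bigcap_uO_u$. Mark four members of each group. A \emph{transversal} consists of one marked member from each group. Let $\Gamma$ be the configuration obtained by running all the $\sigma_u$.

If $P\subseteq R$ intersects every group, then its members together know all $n$ agents in $\Gamma$. For such $P$, let $C(P)$ be the set covered by $P$ after it pools, starting from $\Gamma$. Let $C^+(P)$ be the set covered by $P\cup J$ after $P$ pools and a fixed member of $P$ visits $J$. By Remark~\ref{rem:ind}, events among the other agents do not affect these sets.

We use three families of complete configurations.
\begin{enumerate}
\item[(a)] For each $u$ and each ordered pair $p,p'$ of distinct marked members of $R_u$: run $\sigma_u$ alone, let $p$ visit $J$, and let $p'$ visit $H\setminus(J\cup L_u)$. Only the agents of $H\cup R_u$ are present here.
\item[(b)] For each transversal $T$: starting from $\Gamma$, let $T$ and $R\setminus T$ pool separately, and let the fixed member of either one visit $J$.
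\item[(c)] For each ordered pair $T,T'$ of disjoint transversals: starting from $\Gamma$, let $T$, $T'$ and $R\setminus(T\cup T')$ pool separately, and let the fixed member of $T$ visit $J$.
\end{enumerate}
There are at most $12m+2\cdot4^m+12^m\le3\cdot12^m$ of these configurations. Call $x$ \emph{regular} if it is covered exactly once in each of them. By Lemma~\ref{lem:complete}, the remaining points form a set of length at most $3\cdot12^m\eta$. Define
$$
\varphi_T=\mathbf 1_{C^+(T)}-\mathbf 1_{C(T)} .
$$
We claim that $\varphi_T(x)=\mathbf 1_E(x)$ for every transversal $T$ and every regular $x$.

First, $\varphi_T(x)$ does not depend on $T$. If $T$ and $T'$ are disjoint, family (c) gives
$$
\mathbf 1_{C^+(T)}(x)+\mathbf 1_{C(T')}(x)=1-\mathbf 1_{C(R\setminus(T\cup T'))}(x)=\mathbf 1_{C(T)}(x)+\mathbf 1_{C^+(T')}(x),
$$
so $\varphi_T(x)=\varphi_{T'}(x)$. For any two transversals, there is a third that is disjoint from both.

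Next, at most one member of each group covers $x$ in $\Gamma$. Otherwise we could choose $p,p'$ in (a) different from two such members, and $x$ would be covered twice. We may therefore choose $T$ so that none of its members covers $x$ in $\Gamma$. Leave $T$ idle while $R\setminus T$ pools and its fixed member visits $J$. Safety gives $x\in C^+(R\setminus T)$, and (b) then gives $x\notin C(T)$.

Suppose that $x\in E$. Leave $R\setminus T$ idle while $T$ pools and its fixed member visits $J$. No idle agent covers $x$, so $x\in C^+(T)$ and $\varphi_T(x)=1$.

Suppose that $x\notin E$, so that some $v\in R_u$ covers $x$ in $\Gamma$. Let $p$ be the member of $T$ in $R_u$, and choose a marked $p'\in R_u\setminus\{p,v\}$. In the corresponding configuration (a), $v$ still covers $x$. Hence no agent of $J\cup\{p\}$ covers $x$ after $p$ has visited $J$. The same visit can be made from $\Gamma$, with the same resulting states. After it, no agent of $J\cup T$ covers $x$. Now let $R\setminus T$ pool. Safety gives $x\in C(R\setminus T)$, and (b) gives $x\notin C^+(T)$. Thus $\varphi_T(x)=0$, and the claim holds.

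By Lemma~\ref{lem:complete} applied to (b), the integral $\int\varphi_T=|C^+(T)|-|C(T)|$ is within $2\eta$ of $|J|/n$. Since $|\varphi_T-\mathbf 1_E|\le2$ everywhere, the same integral is within $6\cdot12^m\eta$ of $|E|$.
\end{proof}

We will combine Lemma~\ref{lem:law} with inclusion--exclusion. For an integer $j\ge1$, a real number $a$, and $n,r>0$,
\begin{equation}\label{eq:diff}
\sum_{i=0}^j(-1)^i\binom ji\frac{a-i}{n+ir}=\Big(a+\frac nr\Big)\frac{j!\,r^j}{n(n+r)\cdots(n+jr)} .
\end{equation}
To see this, write $\frac{a-i}{n+ir}=\frac{a+n/r}{n+ir}-\frac1r$. The constant term cancels in the sum, and the alternating sum of the terms $\binom ji/(n+ir)$ is the beta integral $\int_0^1y^{n-1}(1-y^r)^j\,dy$.

\subsection{The threshold for a bounded number of arcs}
\begin{theorem}\label{thm:threshold}
Consider lazy algorithms in which every region has at most $B$ arcs.
\begin{enumerate}
\item[(i)] If $N4^N\le B$, some such algorithm is safe up to $N$.
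\item[(ii)] If $m\ge1$ and $2^m>8mB$, no such algorithm is safe up to $4m+1$.
\end{enumerate}
Hence, as $B\to\infty$, the largest team size for which coverage can be guaranteed lies between $(\frac12-o(1))\log B$ and $(4+o(1))\log B$.
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:names}, there are fewer than $N4^N$ pairs $(K,v)$ in which $K$ is a possible knowledge set of size at most $N$ and $v\in K$. Associate with each order of $V_N$ the $0$--$1$ vector that records, for each pair, whether $v$ is first in $K$. The average of these vectors has entries $1/|K|$. By Carath\'eodory's theorem, it is a convex combination of at most $N4^N$ of them.

Cut $Q$ into arcs whose lengths are the coefficients, and label the arcs with the corresponding orders. Use this partition in Algorithm~\ref{alg:lazy} whenever $|K|\le N$. An agent with $|K|>N$ takes any arc of length $1/|K|$. Safety up to $N$ follows as in Theorem~\ref{thm:lazy}.

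(ii) Suppose that the algorithm is safe up to $4m+1$. Start from a complete configuration with $m+1$ agents. Use $m$ of them as singleton seeds, each of which hosts three newcomers and then pools with them. By Lemma~\ref{lem:law} with $\eta=0$, any $i$ of the $m$ gaps intersect in a set of length $(m+1-i)/(m+1+3i)$. This also holds for $i=0$.

Fix $X\subseteq\{1,\dots,m\}$, and consider the points that lie in $O_u$ exactly when $u\in X$. If $|X|=m$, they form a set of length $1/(4m+1)$. Otherwise, inclusion--exclusion shows that the length is given by \eqref{eq:diff} with
$$
a=m+1-|X|,\qquad n=m+1+3|X|,\qquad r=3,\qquad j=m-|X|,
$$
so it is positive. All $2^m$ membership patterns therefore occur on sets of positive length. However, the $4m$ regions of the group members have at most $8mB$ endpoints, and the pattern is constant between consecutive endpoints. Thus $2^m\le8mB$.
\end{proof}

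\subsection{The lower bound on fragmentation}
Theorem~\ref{thm:threshold} forces an exponential number of arcs. A second exponential arises because an agent that knows $k$ agents may already belong to a team of size $2^{\Omega(k)}$. We construct such a team in two steps.

Fix a safe algorithm and an integer $s$ with $\alpha(80s)\le1$. Throughout, $s$ exceeds a sufficiently large absolute constant. With the convention $1/0=\infty$, put
\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{\frac1{\alpha(2^s)},\ 2^{2^{s/3}}\Big\}.
\end{equation}
Assume for now that $\Lambda\ge10^6$, and set
$$
\eta=1/\Lambda,\qquad r=2^s,\qquad j=\lceil(2/s)\log\Lambda\rceil .
$$
Then $\alpha(r)\le\eta$, $1\le j\le2^{s/3}$, and $j\eta\le(\log\Lambda)/\Lambda\le2\cdot10^{-5}$.

\subsubsection{Addition of agents}
The first agent hosts $80s-1$ newcomers. The last of these, $w$, knows $80s$ agents. The first agent then hosts $j+2$ further newcomers $v_1,\dots,v_j,e_0,e_1$, which pool. Let $H$ be the set of the $h=80s+j+2$ agents now present. Each of the last $j+2$ agents knows all of $H$.

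For $1\le u\le j$, form a group $R_u$ by letting $v_u$ host $r$ newcomers and pool with them. By Lemma~\ref{lem:law} with $m=1$, its gap satisfies $|O_u|\le h/r+84\eta$. Let $Z$ be the union of $O_1,\dots,O_j$ and the regions of $e_0$ and $e_1$. Then
\begin{equation}\label{eq:Z}
|Z|\le 4/h+jh/r+84j\eta\le1/10 .
\end{equation}

Next consider the states that can be produced from $w$ by arrivals alone. Let $S_\varnothing$ be the state of $w$. When an agent in state $S_y$ hosts an arrival, let $S_{y0}$ and $S_{y1}$ be the resulting states of the host and the newcomer. For $z\in\{0,1\}^{2s-1}$, let $W_z$ be the union of the regions of $S_{y0}$ and $S_{y1}$ over all prefixes $y$ of $z$, including the empty string and $z$ itself. This is a union of $4s$ regions whose owners know between $80s$ and $82s$ agents. Their lengths therefore sum to at most
\begin{equation}\label{eq:W}
4s\cdot\frac{2}{80s}=\frac1{10}.
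\end{equation}

\subsubsection{Interaction between the agents}
\begin{lemma}\label{lem:small}
Let $F\subseteq Q\setminus Z$ be measurable and disjoint from $W_z$ for at least half of the strings $z$. Then $|F|\le1100\,\Lambda^{8/s-1}$.
\end{lemma}
\begin{proof}
We build a further group $R_0$ with seed $L_0=\{w,e_0,e_1\}$. Call $z$ \emph{good} if $W_z\cap F=\emptyset$. Starting from $w$, perform an arrival at $S_y$ for every prefix $y$ of a good string, in order of length. This leaves at least $2^{2s-1}$ agents in states of the form $S_y$. None of them covers a point of $F$, and neither does $e_0$ or $e_1$.

For $c\in\{0,1\}$, let $P_c$ consist of $e_c$ and those of these agents whose string $y$ ends in $c$. Put $R_0=P_0\cup P_1$. The agent $e_c$ knows $H$. For each good $z$, the agent in state $S_{zc}$ knows all the newcomers that arrived along $z$. Hence the members of $P_c$ together know $H\cup R_0$. Let $P_0$ and $P_1$ pool separately. This makes $R_0$ a group. Denote its gap by $O_0$, and put $n_0=|H\cup R_0|\ge2^{2s-1}$.

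We first show that almost all of $F$ lies in $O_0$. Return to the moment before the pooling, with only $H\cup R_0$ present. Leave $P_1$ idle while $P_0$ pools and one of its members visits $H\setminus L_0$. By safety, the agents outside $P_1$ now cover $F$. Then let $P_1$ pool. The configuration is complete, and each point of $F$ that $P_1$ covers is covered twice. By Lemma~\ref{lem:complete}, these points form a set of length at most $\eta$. The same argument applies with $P_0$ and $P_1$ exchanged, so $|F\setminus O_0|\le2\eta$. Since $F$ avoids $Z$,
\begin{equation}\label{eq:F}
|F|\le2\eta+|O_0\setminus(O_1\cup\dots\cup O_j)| .
\end{equation}

Apply Lemma~\ref{lem:law} to $R_0$ and any $i$ of the groups $R_1,\dots,R_j$. The intersection of their gaps has length within $84\cdot12^i\eta$ of $(h-3-i)/(n_0+ir)$. Inclusion--exclusion and \eqref{eq:diff} give
$$
|O_0\setminus(O_1\cup\dots\cup O_j)|\le\Big(\frac h{n_0}+\frac1r\Big)\Big(\frac{jr}{n_0}\Big)^j+84\cdot13^j\eta .
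$$
Here $h/n_0+1/r\le1$ and $jr/n_0\le2^{1-2s/3}\le2^{-s/2}$, so the first term is at most $2^{-sj/2}\le\eta$. Also $13^j\le13\Lambda^{8/s}$. Substituting in \eqref{eq:F} gives $|F|\le(3+1092\Lambda^{8/s})\eta$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $s_0$ such that, for every safe algorithm on the circle and every integer $s\ge s_0$ with $\alpha(80s)\le1$,
$$
b(82s)\ \ge\ \frac1{10^6\,s}\,\min\Big\{\frac1{\alpha(2^s)},\ 2^{2^{s/3}}\Big\}^{1-8/s}.
$$
In particular, every safe lazy algorithm has $b(k)\ge2^{2^{\Omega(k)}}$.
\end{theorem}
\begin{proof}
Put $b=b(82s)\ge1$. The claim is trivial if $b=\infty$ or $\Lambda<10^6$, so assume otherwise. Divide $Q$ into $M=80sb$ equal half-open cells.

An arc of length $\lambda$ intersects at most $\lambda M+2$ cells. By \eqref{eq:W}, each $W_z$ intersects at most $M/10+8sb=M/5$ cells. By \eqref{eq:Z}, at most $M/5$ cells have more than half of their length in $Z$. Thus, for every $z$, at least $3M/5$ cells avoid $W_z$ and have at most half of their length in $Z$. By averaging, some cell $I$ has both properties for at least $3/5$ of the strings $z$. Lemma~\ref{lem:small} with $F=I\setminus Z$ yields
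$$
\frac1{160sb}\le1100\,\Lambda^{8/s-1},
$$
which implies the stated inequality. For a lazy algorithm, $\alpha=0$, and we take $s=\lfloor k/82\rfloor$.
\end{proof}

In the plane, separate pieces can be joined by thin corridors, so perimeter is a more meaningful cost than the number of pieces. We use the standard inequality $|A\triangle(A+y)|\le\|y\|\operatorname{Per}(A)$, valid for $y\in\mathbb R^2$ and any $A\subset\mathbb R^2$ of finite area and perimeter \cite[Ch.~3]{AFP}.

\begin{corollary}\label{cor:plane}
Let $Q\subset\mathbb R^2$ be compact with area $1$, let regions be arbitrary closed subsets of $Q$, and replace length by area. For a safe lazy algorithm, let $\rho(k)$ be the supremum of the perimeters of regions held by agents that know at most $k$ agents. Then $\rho(k)\ge2^{2^{\Omega(k)}}$.
\end{corollary}
\begin{proof}
Lemmas~\ref{lem:complete}, \ref{lem:law} and \ref{lem:small} and the bounds \eqref{eq:Z}, \eqref{eq:W} use only the measure on $Q$. They therefore remain valid, with $\Lambda=2^{2^{s/3}}$. Assume that $\rho=\rho(82s)$ is finite, and put $\zeta=1/(10\cdot2^{2s+1}\rho)$. The set $Q$ and the regions that make up the $W_z$ form a family of at most $2^{2s+1}$ sets, each of perimeter at most $\rho$.

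Choose $x$ uniformly in $Q$ and, independently, $y$ uniformly in the disc of radius $\zeta$ about the origin. With probability at most $1/10$, some set in the family contains exactly one of $x$ and $x+y$. With probability at most $1/10$, we have $x+y\in Z$. By Markov's inequality, $x$ lies in more than half of the $W_z$ with probability at most $1/5$.

Hence there is an $x$ for which none of these events occurs for at least $3/5$ of the choices of $y$. The corresponding points $x+y$ form a set $F$ to which Lemma~\ref{lem:small} applies. Thus $\frac35\pi\zeta^2\le1100\Lambda^{8/s-1}$, and so $\rho=\Omega(4^{-s}\Lambda^{1/2-4/s})$.
\end{proof}

On the annulus considered in \cite{VP}, applying Algorithm~\ref{alg:lazy} to angular sectors gives a matching upper bound $2^{2^{O(k)}}$.

\section{Generalization to Altruistic Agents}\label{sec:alt}
We return to the circle and show that a vanishing amount of altruism reduces the fragmentation to a polynomial. Agents still compare priorities, but only to a precision that depends on their knowledge, and they keep a point whenever the comparison is inconclusive. Coarse priorities can be badly distributed on some cells. To limit the effect of this, an agent receives additional priorities, of small weight and finer resolution, as its knowledge grows.

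\subsection{Tickets and repartitioning}
Let $G$ be a non-decreasing function on the positive integers with $k\le G(k)\le2^k$. For $i\ge1$, put
$$
\gamma_i=2^{2^i},\qquad k_i=\max\{k:G(k)\le\gamma_i\},\qquad \ell(k)=\min\{i\ge1:k\le k_i\}.
$$
Then $1\le k_i\le\gamma_i$, $\gamma_{\ell(k)}\le(2G(k))^2$, and $\ell(k)\le1+\log k$.

For a name $v$ of length $d$, put $\lambda_v=\ell(d+1)$. When $v$ knows $k$ agents, it holds the \emph{tickets} $(v,i)$ with $\lambda_v\le i\le\ell(k)$. There is at least one such ticket, by Lemma~\ref{lem:names}. We call $i$ the \emph{level} of the ticket. Fewer than $2^{k_i}$ tickets of level $i$ are possible.

Each ticket $t$ has a weight $w_t$. The first ticket of $v$ has weight $1-2/\gamma_{\lambda_v}\ge1/2$, and a later ticket $(v,i)$ has weight $1/\gamma_{i-1}$. The weights held by one agent sum to at most $1$. In an event, the participants take any new tickets due to them and then share all the tickets they have heard of. An agent that knows $n$ agents has thus heard of the first ticket of each of them, and of no ticket of level above $\ell(n)$.

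\begin{lemma}\label{lem:reserve}
If an agent knows $n>k_i$ agents, then the tickets of level greater than $i$ that it has heard of have total weight at least $n/\gamma_i^2$.
\end{lemma}
\begin{proof}
Call an agent \emph{large} if it knows more than $k_i$ agents. When $v$ becomes large, it takes a ticket $t_v$ of level greater than $i$ and weight at least $1/\gamma_i$. This is $(v,i+1)$ if $\lambda_v\le i$, and its first ticket otherwise. Let $K_v^-$ be its knowledge set just before that event, with $K_v^-=\{v\}$ for a newcomer. Then $|K_v^-|\le k_i\le\gamma_i$.

The knowledge set of a large agent is contained in the union of the $K_v^-$ over the tickets $t_v$ that it has heard of. This follows by induction over events: each participant that ends an event large either was large already, or takes and shares its ticket $t_v$ in that event. The agent has therefore heard of at least $n/\gamma_i$ tickets $t_v$.
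\end{proof}

We now give each ticket a value $U_t(x)\in[0,1]$ at each $x\in Q$. Put $d_i=2^{i+1}$, so that $2^{d_i}=\gamma_i^2$. A \emph{table of stage $i$} specifies the binary digits $1,\dots,d_i$ of every possible ticket of level $i$, and the digits $d_{i-1}+1,\dots,d_i$ of every possible ticket of lower level. These tables form a finite group under bitwise addition.

For each $i$ we will choose a list of $M_i$ tables of stage $i$. Divide $Q$ into $M_1$ equal cells, divide each of these into $M_2$ equal cells, and so on. The position of $x$ in the $i$th subdivision selects a table from the $i$th list, and the selected tables define all the $U_t(x)$. For uniform $x$, the selections are independent and uniform on their lists.

\begin{algorithm}[htb]
\caption{Altruistic repartitioning, executed by each participant of an event}
\label{alg:alt}
\begin{algorithmic}
\STATE Update the address, the knowledge set $K$ and the set $\mathcal T$ of known tickets
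\STATE $n\leftarrow|K|$; $\tau\leftarrow\gamma_{\ell(n)}^{-2}$; let $\bar U_t$ be $U_t$ truncated to its first $d_{\ell(n)}$ digits
\FOR{each ticket $t$ held by the agent}
\STATE $E(n,\mathcal T,t)\leftarrow\{x:\ \bar U_t(x)/w_t\le(\bar U_{t'}(x)+\tau)/w_{t'}\text{ for all }t'\in\mathcal T\}$
\ENDFOR
\STATE Take the closure of the union of these sets as the new region
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:safe}
For any choice of lists, Algorithm~\ref{alg:alt} is safe and has $b(k)\le M_1\cdots M_{\ell(k)}$.
\end{lemma}
\begin{proof}
Given $x$, let $t$ minimize $U_t(x)/w_t$ among all tickets currently held. Since $\bar U_{t'}\le U_{t'}\le\bar U_{t'}+\tau$ for every $t'$, the holder of $t$ covers $x$. Membership in $E(n,\mathcal T,t)$ depends only on the first $\ell(n)$ tables, which gives the bound on $b$.
\end{proof}

\subsection{Size of the regions}
\begin{theorem}\label{thm:alt}
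On the circle, the following safe algorithms exist.
\begin{enumerate}
\item[(i)] For every non-decreasing $G$ with $k\le G(k)\le2^k$, there is one with
$$
b(k)\le(2G(k))^{C},\qquad \alpha(n)=O\Big(\frac1{G(\lceil\frac12\log n\rceil)}+n^{-1/4}\Big),
$$
where $C$ is an absolute constant.
\item[(ii)] For every fixed integer $a\ge1$, there is one with $b(k)=2^{O(k)}$ and $\alpha(n)=O(n^{-a})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (i) in four steps and then modify the construction for (ii).

\emph{Choice of the lists.} We choose the lists in order of stage. At stage $i$, consider the following $[0,1]$-valued functions of a table, which we call tests.
\begin{enumerate}
\item[(a)] For each set of at most three tickets of level at most $i$, the indicator that all their digits in the table vanish.
\item[(b)] For each possible $(n,\mathcal T,t)$ with $n\le\gamma_i^{20}$, the probability of the inequalities defining $E(n,\mathcal T,t)$, given the table of stage $i$. Here earlier tables are drawn from their lists and later ones uniformly from all tables, independently.
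\end{enumerate}
By Lemma~\ref{lem:names}, there are $2^{O(n^2)}$ pairs $(\mathcal T,t)$ for each $n$. The number of tests is thus $\exp(O(\gamma_i^{40}))$.

Let $\Sigma_i$ be the list of the $\gamma_i^2$ tables in which all tickets read their digits from one common string of $d_i$ bits. Draw $m_i$ independent uniform tables $\omega$, and let the $i$th list consist of all sums $\omega+\sigma$ with $\sigma\in\Sigma_i$. On this list, the digits of any single ticket are exactly uniform.

The average of a test over $\omega+\Sigma_i$ lies in $[0,1]$, and its expectation is the mean of the test over all tables. By Hoeffding's inequality and a union bound, there is a choice with $m_i=O(\gamma_i^{120})$ for which the list average of every test is within $\gamma_i^{-40}$ of that mean. Fix such a choice. Then $M_i=O(\gamma_i^{122})$. Since $\gamma_1\cdots\gamma_\ell\le\gamma_\ell^2$, Lemma~\ref{lem:safe} gives safety and the bound on $b$.

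\emph{Replacing the late stages.} Fix an agent that knows $n$ agents, with $n$ large, and a ticket $t$ that it holds. Write $E=E(n,\mathcal T,t)$. Let $p$ be the largest index with $\gamma_p<n^{1/20}$, and put $q=\gamma_p^2$. Note that $p<\ell(n)$, $\tau\le n^{-2}$ and $|\mathcal T|=O(n\log n)$.

Stages after $\ell(n)$ do not affect $E$, so we may take their tables to be uniform. Replace the tables of stages $\ell(n),\ell(n)-1,\dots,p+1$, in this order, by independent uniform tables. By the tests (b), each replacement changes the probability of $E$ by at most $n^{-2}$. We work with the resulting distribution from now on.

For a ticket $t'$ of level greater than $p$, put $\xi_{t'}=1$. For any other ticket, put $\xi_{t'}=q$ if its first $d_p$ digits vanish, and $\xi_{t'}=0$ otherwise. Then $\mathbb E\xi_{t'}=1$. Given the first $p$ tables, the values $U_{t'}$ are independent, and $U_{t'}$ has constant density $\xi_{t'}$ on $[0,1/q]$.

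\emph{The probability of $E$.} Put $Y=(U_t-\tau)/w_t$. On $E$, we have $U_{t'}\ge w_{t'}Y-\tau$ for all $t'\in\mathcal T$. The event $Y\le0$ has probability $\tau$. By Lemma~\ref{lem:reserve}, the tickets of $\mathcal T\setminus\{t\}$ of level greater than $p$ have total weight at least $n/q-1\ge n/(2q)$. Hence
$$
\Pr\big(E,\ Y>1/(2q)\big)\le\exp\big(\tau|\mathcal T|-n/(4q^2)\big)\le n^{-2}.
$$
On $(0,1/(2q)]$, the conditional density of $Y$ is $w_t\xi_t$. Given the first $p$ tables and $Y=y$ in this interval, $E$ has probability at most $\exp(q\tau|\mathcal T|-yD)$, where
$$
D=\sum_{t'\in\mathcal T\setminus\{t\}}w_{t'}\xi_{t'} .
$$
Write $\mathbb E'X=\mathbb E[\xi_tX]$, which is the expectation under a probability measure. Integrating over $y$ and adding the replacement errors gives
\begin{equation}\label{eq:E}
|E|\le\big(1+O(n^{-1/2})\big)\,w_t\,\mathbb E'[1/D]+O(n^{-2}\log n).
\end{equation}

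\emph{The mean of $1/D$.} Let $\mu_i$ be the total weight of the tickets of level $i$ in $\mathcal T\setminus\{t\}$, let $D_i$ be their contribution to $D$, and put $\mu=\sum_i\mu_i$. Then $\mu_i\le\min\{n,2^{k_i}\}$, and $D_i=\mu_i$ for $i>p$. Pass from $\mu$ to $D$ by replacing $\mu_i$ with $D_i$ for $i=1,\dots,p$ in turn. Both before and after step $i$, the sum is at least $\sum_{l>i}\mu_l\ge n/(2\gamma_i^2)$, by Lemma~\ref{lem:reserve}. Therefore
\begin{equation}\label{eq:D}
\frac1D\le\frac1\mu+\sum_{i\le p}\frac{4\gamma_i^4}{n^2}\,|D_i-\mu_i| .
\end{equation}

Let $t',t''$ be distinct tickets of level $i\le p$, both different from $t$. Each of $\mathbb E[\xi_t\xi_{t'}]$ and $\mathbb E[\xi_t\xi_{t'}\xi_{t''}]$ is a product over the stages $l\le p$. The $l$th factor is the probability on the list that the relevant digits vanish, divided by the same probability for a uniform table. For $l<i$, at most the ticket $t$ is involved, so the factor is exactly $1$. For $l\ge i$, the denominator is at least $\gamma_l^{-6}$, so the tests (a) put the factor within $\gamma_l^{-34}$ of $1$. Both moments are thus $1+O(\gamma_i^{-34})$. Since $\xi_{t'}^2=q\xi_{t'}$ and all weights are at most $1$,
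$$
\mathbb E'(D_i-\mu_i)^2=O(qn+\gamma_i^{-34}\mu_i^2).
$$

Put $\Delta=\sum_i\min\{1,2^{k_i}/n\}/\gamma_i$. The first tickets alone show that $\mu\ge n-1-2n\Delta$. The terms of $\Delta$ with $k_i<\frac12\log n$ sum to at most $n^{-1/2}$. In every other term, $\gamma_i\ge G(k_i)\ge G(\lceil\frac12\log n\rceil)$. Hence
$$
\Delta\le n^{-1/2}+2/G(\lceil\tfrac12\log n\rceil),
$$
which tends to $0$. By \eqref{eq:D} and the Cauchy--Schwarz inequality,
$$
n\,\mathbb E'[1/D]\le\frac n\mu+O(\gamma_p^5n^{-1/2}+\Delta)\le1+O(n^{-1/4}+\Delta).
$$
Sum \eqref{eq:E} over the agent's $O(\log n)$ tickets, whose total weight is at most $1$. Its region has length at most $(1+O(n^{-1/4}+\Delta))/n$, which proves (i).

\emph{Proof of (ii).} Take $G(k)=2^k$, and give each agent only its first ticket, with weight $1$. Lemma~\ref{lem:safe} still holds. There are now fewer than $2^{k_i}=\gamma_i$ possible tickets of level at most $i$. Identify them with distinct elements of the field of order $\gamma_i^2$, and regard the field elements as strings of $d_i$ bits. Let $\Sigma_i$ contain one table for each polynomial of degree at most $2a$ over this field, in which each ticket reads its digits from the value of the polynomial at that ticket. Any $2a+1$ tickets then have independent uniform values.

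Choose the lists as before, using the tests (b) with accuracy $\gamma_i^{-20(a+2)}$. Then $M_i=\gamma_i^{O(a)}$, so $b(k)=2^{O(k)}$. Replacing the stages after $p$ now changes the probability of $E$ by $O(n^{-a-2}\log n)$. On $E$, either $U_t$ is the smallest of the $n$ values, or another value lies within $2\tau$ of it. The latter event has probability at most $4n\tau\le4n\cdot4^{-n}$.

Condition on $U_t=y$. Fewer than $n^{1/20}$ of the other tickets have level at most $p$, and their values are $2a$-wise independent and uniform. By the Bonferroni inequalities, the probability that they all exceed $y$ differs from its value under full independence by at most $(n^{1/20}y)^{2a}$. The remaining tickets number at least $n/2$, and their values are independent of each other and of all the rest. The probability that $U_t$ is smallest is therefore at most
$$
\frac1n+\int_0^1(n^{1/20}y)^{2a}e^{-ny/2}\,dy=\frac1n+O(n^{a/10-2a-1}).
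$$
Altogether, $|E|\le(1+O(n^{-a}))/n$.
\end{proof}

\begin{corollary}\label{cor:table}
Fix $a>0$. Among safe algorithms on the circle, the optimal growth of $b(k)$ is
\begin{enumerate}
\item[(i)] $2^{2^{\Theta(k)}}$ under the constraint $\alpha=0$, or $\alpha(n)=O(2^{-n^a})$;
\item[(ii)] $2^{\Theta(k)}$ under the constraint $\alpha(n)=O(n^{-a})$;
\item[(iii)] $k^{\Theta(a)}$ under the constraint $\alpha(n)=O((\log n)^{-a})$, provided that $a\ge2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $s=\lfloor k/82\rfloor$. In the three cases, $\Lambda$ in \eqref{eq:Lambda} is $2^{2^{\Omega(s)}}$, $\Omega(2^{as})$ and $\Omega(s^a)$, respectively. This gives the lower bounds $2^{2^{\Omega(k)}}$, $2^{\Omega(k)}$ and $\Omega(k^{a-1})$. The upper bounds follow from Theorem~\ref{thm:lazy}, from Theorem~\ref{thm:alt}(ii) with $\lceil a\rceil$, and from Theorem~\ref{thm:alt}(i) with $G(k)=\min\{k^a,2^k\}$.
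\end{proof}

\section{Concluding Discussion}
Lazy agents can maintain coverage and reach an equipartition for every team size, but in our model they can do so only with regions of doubly exponential complexity. The suggestion in \cite{VP} that altruism is necessary is therefore correct for every deterministic algorithm whose fragmentation grows more slowly. A relative excess that tends to zero is already enough to make the fragmentation polynomial.

Theorem~\ref{thm:threshold} also bears on the validation of such algorithms. For any $N$, there is a lazy algorithm with a bounded number of arcs that passes every coverage test with at most $N$ robots. Yet every lazy algorithm with a bounded number of arcs loses coverage for some team size.

Several questions remain open. We have not determined the constants in the exponents, nor the optimal fragmentation between the regimes of Corollary~\ref{cor:table}, for instance when $\alpha(n)=n^{-\log n}$. The algorithms of Theorem~\ref{thm:alt} use lists obtained by a probabilistic argument, and they guarantee only an approximate equipartition, with overlap at most $\alpha(N)$ in a complete configuration of $N$ agents. Finally, our lower bounds concern worst-case sequences in which any two agents may meet. We do not know whether they persist when only agents with touching regions can meet, or when a small probability of losing coverage is acceptable.

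\end{document}
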